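# Asymptotically Exact Minimax Estimation of a Regression Derivative by Combining Quantile Information under Unknown Regular or Irregular Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate $m'(t_0)$ in the model $Y=m(T)+\sigma(T)\varepsilon$ when $m$ and $\log\sigma$ have three derivatives with known bounds and the error law is unknown. We construct an estimator whose maximal mean squared error, divided by the minimax mean squared error for *known* error law, tends to one. For constant scale, the result covers all log-concave densities, all densities with finite Fisher information, and densities with two power-type endpoints. For variable scale, it covers the last two classes under either symmetry or a centring condition. The estimator is asymptotically at least as good, in maximal risk, as every weighted combination of quantile regressions. For uniform errors its risk has order $n^{-1}$ instead of $n^{-4/7}$. The construction is theoretical, and we do not give an efficient algorithm.

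**Keywords:** derivative estimation; quantile averaging; adaptive estimation; exact minimax risk; irregular errors

## 1. Introduction

Suppose that $n$ independent observations follow

$$Y=m(T)+\sigma(T)\varepsilon, \tag{1}$$

where $T\in[0,1]$ has density $f_T$, and $\varepsilon$ is independent of $T$ with law $F$ and density $f$. The target is $m'(t_0)$ at an interior point $t_0$.

Composite quantile regression was introduced by Zou and Yuan [2] and adapted to local smoothing in [3,4]. For the derivative, Zhou et al. [1] studied a weighted composite quantile regression estimator (WCQR) and a weighted quantile average estimator (WQAE). Their Theorems 1–3 give asymptotic normality and the best weights for a fixed number $q$ of quantiles. These weights depend on $F$, and the resulting mean squared error has order $n^{-4/7}$.

More is known for regular errors. Zhao and Xiao [5] showed that optimally combined quantiles approach the Fisher information bound as $q$ grows. Jin et al. [6] matched local likelihood in model (1) without knowing $F$. Young et al. [7] estimated the regression function without assuming independent errors, and proved minimaxity up to a factor depending on smoothness and dimension.

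Irregular errors allow faster rates [8–10]. Meister and Reiß [9] also obtained a Poisson approximation of the experiment for a known density with jumps at its endpoints. In location and linear models, estimators that adapt to both regular and irregular laws are known up to logarithmic factors [11,12]. For symmetric location, Wang and Gao [13] reduced the loss to a constant factor by combining dyadic quantiles.

We prove that, for the derivative and under the conditions of Section 2, the loss factor is exactly one. The comparison is with all estimators that know $F$, linear or not. To our knowledge, no such result was available for irregular errors of unknown law.

There are two obstacles. Fitted residuals blur an endpoint of $F$ on the very scale that determines the minimax constant. In addition, an estimator that knows $F$ may use observations far from $t_0$, where small errors in an estimate of $F$ accumulate. We remove the blur by averaging quantiles over many short intervals, and we show that distant observations are asymptotically useless.

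Several tools are borrowed. They are multiscale residual criteria [14], unbiased estimation of approximating polynomials [15], estimation by pairwise tests [16], comparison of experiments [17], and the median of means [19].

Section 2 gives the estimator and the main results, and Section 3 compares it with the estimators of [1]. Section 4 contains the proofs, and Section 5 concludes.

## 2. Methodology

Identify $u=(u_1,u_2)$ with the map $y\mapsto u_1+e^{u_2}y$, and put $|u|=\max_j|u_j|$. Products and inverses refer to composition; sums and scalar multiples are coordinatewise. Write $uP$ for the image of a law $P$, and $P(y)$ for its distribution function. With $g=(m,\log\sigma)$, model (1) reads $Y=g(T)\varepsilon$.

We treat three settings. The statistician knows which one applies.

- **(S1)** $\sigma\equiv1$. Here $G=\mathbb R\times\{0\}$.
- **(S2)** $\sigma$ is unknown and $F$ is symmetric about zero. Here $G=\mathbb R^2$.
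- **(S3)** $\sigma$ is unknown, $F$ has mean zero and finite variance, and $\kappa>1$ in (C3) below. Here $G=\mathbb R^2$.

Let $\ell=\log n$ and $\vartheta(p)=\arcsin\sqrt p$, and define

$$H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad D(P,Q)=\sup_y|\vartheta(P(y))-\vartheta(Q(y))|.$$

Put $H(u)=H(F,uF)$, $D(u)=D(F,uF)$, $\rho(s)=H^2((s,0))$ and $d(s)=D((s,0))$. Our conditions are as follows.

**(C1)** $g\in\Theta_n$. This is the class of $G$-valued functions on $[0,1]$ with Lipschitz second derivative such that

$$\max_{j\le2}\|g^{(j)}\|_\infty\le M,\quad \|m'''\|_\infty\le L_1,\quad \|(\log\sigma)'''\|_\infty\le L_2,\quad |\log\sigma(t_0)|\le1/\ell .$$

The positive constants $M,L_1,L_2$ are known. The last inequality is only a normalization, because the scale of $F$ is arbitrary and unknown.

**(C2)** $f_T$ is positive and differentiable at $t_0$.

**(C3)** There are $\kappa,C>0$ such that, for all small $u,v\in G$ with $0<|u|\le|v|$,

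$$H^2(u)\le C(|u|/|v|)^\kappa H^2(v),\qquad D^2(u)\le C(|u|/|v|)^\kappa D^2(v).$$

**(C4)** For every $\eta>0$ there is $B$ such that the following holds for all small $s$. There is a density $\bar f$ with $H^2(\bar f,f)\le B\rho(s)$. For each $u\in G$ with $|u|\le s$, there is a right-continuous $\psi_u:\mathbb R\to[0,B]$ such that $\psi_u^2\bar f$ is a density and

$$H^2(uF,\psi_u^2\bar f)\le\eta\rho(s),\qquad \int\big\{\sqrt{F(1-F)}+\sqrt{\rho(s)}\big\}\,|d\psi_u|\le B\sqrt{\rho(s)\log(1/s)}.$$

Condition (C4) says that root likelihood ratios can be approximated by weighted combinations of quantile indicators.

**Proposition 1.** *Conditions (C3) and (C4) hold in the following cases.*

*(a) $f$ is absolutely continuous and $\int(1+y^2)f'^2/f<\infty$. In (S1), $\int f'^2/f<\infty$ suffices. Here $\kappa=2$.*

*(b) The setting is (S1) and $f$ is log-concave. Here one may take $\kappa=1$.*

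*(c) $f(y)=f_0(y)\{(y-c_-)(c_+-y)\}^{\kappa-1}$ on $(c_-,c_+)$ and vanishes elsewhere, where $0<\kappa<2$ and $f_0$ is positive and Lipschitz on $[c_-,c_+]$.*

*In cases (a) and (c), $\rho(s)\asymp s^\kappa$.*

Our benchmark is

$$\mathcal R_n=\inf_{\hat\theta}\sup_{g\in\Theta_n}E\{\hat\theta-m'(t_0)\}^2,$$

where $\hat\theta$ may depend on $F$ and $f_T$. Let $h=h_n$ be the smallest solution of

$$nh\rho(h^3)=1. \tag{2}$$

### 2.1. Quantile Average Estimation of the Error Law

This subsection uses only observations with $T_i\in W'=(t_0+1/\ell,\,t_0+2/\ell]$.

**Step 1.** Use the observations with odd index $i$. Let $\tilde g$ be the first member of a fixed countable dense subset of $\Theta_n$ whose residuals $\tilde g(T_i)^{-1}Y_i$ have the following property. For every run of $k$ consecutive design points, the empirical law of the run's residuals is within $D$-distance $6\sqrt{\ell/k}$ of the pooled empirical law $\tilde F$.

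Let $\hat h$ be the smallest power of two in $[1/n,1]$ with $n\hat hD^2(\tilde F,(\hat h^3,0)\tilde F)\ge\ell$. Set

$$\hat\tau=\sqrt{\frac{\ell}{n\hat h}},\quad \zeta=\ell^{-0.95}\hat\tau,\quad \tau_+=\ell^{0.01}\hat\tau,\quad \Delta=\hat h^3\log\ell,\quad \Gamma=e^{\ell^{0.01}},\quad r=\lceil2\ell^{0.98}\rceil.$$

**Step 2.** For $z\in\zeta\mathbb Z\cap[0,\pi/2]$, let $[p_-,p_+]=\{p:|\vartheta(p)-z|\le2\tau_+\}$. Lemma 2 provides a polynomial $S_z$ of degree at most $r$ such that, on this interval,

$$0\le S_z\le1,\qquad |S_z(p)-1\{\vartheta(p)\ge z\}|\le\Gamma^{-1}\ \text{ if }|\vartheta(p)-z|\ge\zeta. \tag{3}$$

Write $S_z(p)=\sum_kc_{z,k}x_z(p)^k$, where $x_z$ is the increasing affine map of $[p_-,p_+]$ onto $[-1,1]$.

Take $n_1=\lfloor\Gamma/(\ell\hat h)\rfloor$ disjoint cells of length $\hat h/\Gamma$ in $W'$. From the first even-indexed observations in each cell, form $r$ groups of size $n_0=\lceil n\hat h/\Gamma^2\rceil$. Let $\hat F_{j,l}$ be the empirical law of the residuals in group $l$ of cell $j$.

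Put $\langle y\rangle=1$ in (S1) and $\langle y\rangle=1+|y|$ otherwise, and define

$$\hat S_z(y)=\frac1{n_1}\sum_{j=1}^{n_1}\sum_{k=0}^rc_{z,k}\prod_{l=1}^kx_z(\hat F_{j,l}(y)),\qquad \hat I(y,z)=\int_{-1}^1\hat S_z(y+x\Delta\langle y\rangle)\,dx.$$

Let $\hat z(y)$ be the largest grid value $z$ with $|z-\vartheta(\tilde F(y))|\le\tau_+$ and $\hat I(y,z)\ge1$, or zero if there is none. Enumerate the finitely supported laws with rational atoms and masses. Let $\hat F$ be the first one with $|\vartheta(\hat F(y))-\hat z(y)|\le4\zeta$ for all rational $y$.

**Step 3.** Let $\hat{\mathcal F}$ be the set of laws $F'$ for which some $a\in G$ satisfies

$$D(aF',\hat F)\le7\zeta,\qquad |a_1|\le3M,\qquad |a_2|\le\ell^{-1/2}.$$

In (S2), require also that $F'$ be symmetric about zero. In (S3), require also that $|a_1-\hat c|\le\hat h^2/\Gamma$. Here $\hat c$ is the median of the means of $\lceil\ell^2\rceil$ equal groups of even-indexed residuals, rounded to a multiple of $1/n$.

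**Theorem 1.** *Assume (C1)–(C4) in one of (S1)–(S3). With probability $1-O(n^{-5})$, uniformly over $\Theta_n$, all three steps are well defined, $F\in\hat{\mathcal F}$, and for some $\bar u\in G$,*

$$D(\hat F,\bar uF)\le7\zeta\le C\ell^{-0.52}(nh)^{-1/2}.$$

**Remark 1.** The inequality $\hat I(y,z)\ge1$ tests whether the average of the cells' quantiles at level $\sin^2z$ lies below $y$. Averaging the distribution functions of affine images of $F$ blurs $F$. Averaging their quantile functions gives another affine image of $F$.

### 2.2. Estimation of the Derivative

Let $n_W$ be the number of design points in $W=[t_0-1/\ell,\,t_0+1/\ell]$. Consider model (1) for $n_W$ observations in which

- $g$ ranges over $\Theta_n$;
- the error law ranges over $\hat{\mathcal F}$;
- the design density on $W$ lies between $(1-\ell^{-1/2})/|W|$ and $(1+\ell^{-1/2})/|W|$.

Only countably many such models can arise. For each one, fix an estimator with values in $[-M,M]$ whose maximal mean squared error is within $n^{-5}$ of the minimax value. Apply it to the observations in $W$ and call the result $\hat m'(t_0)$. If some step is undefined, put $\hat m'(t_0)=0$. The construction uses neither $F$ nor $f_T$.

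**Theorem 2.** *Assume (C1)–(C4) in one of (S1)–(S3), with $F$ and $f_T$ fixed. Then $\mathcal R_n\asymp h^4$ and*

$$\lim_{n\to\infty}\ \frac{\sup_{g\in\Theta_n}E\{\hat m'(t_0)-m'(t_0)\}^2}{\mathcal R_n}=1 .$$

## 3. Comparison of Asymptotic Efficiency

Every WCQR or WQAE has maximal risk at least $\mathcal R_n$, whatever its quantiles, weights, kernel and bandwidth. By Theorem 2, none of them asymptotically improves on $\hat m'(t_0)$ in maximal risk, even when tuned with knowledge of $F$.

To quantify the gain, let $K$ be a symmetric kernel, $\mu_j=\int x^jK$ and $\nu_2=\int x^2K^2$. Put

$$\mathcal A_n(J)=\min_{b>0}\left\{\Big(\frac{L_1\mu_4b^2}{6\mu_2}\Big)^2+\frac{\nu_2J}{\mu_2^2f_T(t_0)nb^3}\right\}\ \propto\ (J/n)^{4/7}.$$

When $|m'''(t_0)|=L_1$ and $\sigma(t_0)=1$, the optimized asymptotic mean squared error of the WQAE in [1] is $\mathcal A_n(J_{\omega^*}(q))$, where $J_{\omega^*}(q)$ is its optimal variance factor.

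**Proposition 2.** *Under the assumptions of Theorem 2 and case (a) of Proposition 1, let $\mathcal I$ be the Fisher information of $\{uF:u\in G\}$ at zero, and let $V=(\mathcal I^{-1})_{11}$. For every continuous, compactly supported symmetric density $K$,*

$$\mathcal R_n\le(1+o(1))\mathcal A_n(V),\qquad V\le J_{\omega^*}(q).$$

*The second inequality is strict unless the efficient influence function is a step function.*

In case (c), the gain is a power of $n$, since $\mathcal R_n\asymp n^{-4/(1+3\kappa)}$. All five error laws in the tables of [1] are covered by (S2). The normal, Laplace and $t_3$ laws belong to case (a). The uniform and truncated Cauchy laws belong to case (c) with $\kappa=1$, so their risk has order $n^{-1}$.

## 4. Proofs

Constants $c,C$ do not depend on $n$ or $g$, and statements are for large $n$. "With high probability" means with probability $1-O(n^{-5})$. Put

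$$\delta=h^3,\qquad N=\lfloor nhf_T(t_0)\rfloor\asymp1/\rho(\delta),\qquad \zeta_n=\ell^{-0.51}(nh)^{-1/2}.$$

We first collect some elementary facts. We have $D\le\pi H/2$. If $x=|\vartheta(p)-\vartheta(p')|$, then

$$|p-p'|\le x\{2\sqrt{p(1-p)}+x\}. \tag{4}$$

The Kullback–Leibler divergence of the two Bernoulli laws is at least $-2\log\cos x\ge x^2$. Let $\hat P$ be the empirical law of $k$ observations from a continuous law $P$. Chernoff's bound and a union bound over order statistics give

$$\Pr\{|\vartheta(\hat P(y))-\vartheta(P(y))|>x\}\le2e^{-kx^2},\qquad \Pr\{D(\hat P,P)>x\}\le2ke^{-kx^2}. \tag{5}$$

Write $P\phi=\int\phi\,dP$. Expanding $dQ$ in $\sqrt{dQ}-\sqrt{dP}$ gives, with $H=H(P,Q)$,

$$|Q\phi-P\phi|\le2H\sqrt{P\phi^2}+\|\phi\|_\infty H^2,\qquad Q\phi^2\le2P\phi^2+2\|\phi\|_\infty^2H^2. \tag{6}$$

The total variation distance of two product laws is at most $(\sum_iH^2(P_i,Q_i))^{1/2}$.

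The functions $H(u)$ and $D(u)$ are continuous and positive for $u\ne0$, so (C3) extends to bounded sets. Together with the triangle inequality, this gives on bounded sets, for $R\ge1$,

$$\begin{gathered}H^2(uF,vF)\asymp\rho(|u-v|),\qquad D(uF,vF)\asymp d(|u-v|),\\ cR^\kappa\le\frac{\rho(Rs)}{\rho(s)}\le CR^2,\qquad cR^\kappa\le\frac{d^2(Rs)}{d^2(s)}\le CR^2.\end{gathered} \tag{7}$$

In particular, $cn^{-1/(1+3\kappa)}\le h\le Cn^{-1/7}$.

Finally, on an interval of length at least $b$, Taylor's formula gives

$$\|e^{(j)}\|_\infty\le C\big(b^{-j}\|e\|_\infty+b^{3-j}\|e'''\|_\infty\big),\qquad j=1,2. \tag{8}$$

We call $(e,e',e'')$ the *jet* of $e$.

We prove five lemmas before the theorems. The first makes decision rules insensitive to small changes of $F$ in the distance $D$.

**Lemma 1.** *Given $C_0,\eta>0$, there is $\gamma_1>0$, and given also an integer $J$, there is $\gamma_2>0$, with the following property. Let $s\le\gamma_2$ and $k\le C_0/\rho(s)$. Under hypothesis $j\le J$, let $Y_i\sim u^{j,i}F$, $i\le k$, be independent, with $|u^{j,i}|\le s$. Let $\Lambda(j,\cdot)\in[0,C_0]$ be a loss on a finite action set, and suppose that every prior has Bayes risk at most $R^*$.*

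*Then one randomized rule has expected loss $\Lambda(j,\cdot)$ at most $R^*+\eta$ whenever the $Y_i\sim u^iF'$ are independent with*

$$\max_i|u^i-u^{j,i}|\le\gamma_1s,\qquad D(F',F)\le\gamma_2\sqrt{\rho(s)/\log(1/s)}.$$

**Proof.** Apply (C4) with a small $\eta'$. Put $X_j=\prod_i\psi_{u^{j,i}}(Y_i)$ and $Z_j=X_j+\eta'\xi_j$, where the $\xi_j$ are independent standard normal variables. The law $P_j^\circ$ with density $X_j^2$ with respect to $\bar f^{\otimes k}$ is within total variation $\sqrt{C_0\eta'}$ of hypothesis $j$.

For a prior $(w_j)$, choose the action that minimizes $\sum_jw_jZ_j^2\Lambda(j,\cdot)$. Under $(P_j^\circ)$, its excess Bayes risk is at most

$$2C_0\max_jE_{\bar f}|Z_j^2-X_j^2|\le6C_0\eta'.$$

Take $\eta'$ small. By the minimax theorem for finitely many hypotheses, some rule based on $Z$ has risk at most $R^*+\eta/3$ under each original hypothesis.

By (7), replacing $u^{j,i}$ with $u^i$ costs $C\gamma_1^{\kappa/2}$ in total variation. This determines $\gamma_1$, independently of $J$.

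It remains to replace $F$ with $F'$. Couple $Y_i\sim u^iF$ and $Y_i'\sim u^iF'$ by their quantiles, independently over $i$. Since $D(u^iF,F)\le C\sqrt{\rho(s)}$, (4) and (C4) give, for each of the functions $\psi$,

$$E|\psi(Y_i)-\psi(Y_i')|\le CD(F',F)\int\big\{\sqrt{F(1-F)}+\sqrt{\rho(s)}\big\}|d\psi|\le CB\gamma_2\rho(s).$$

Moreover, $E_{\bar f}\psi\le1$ and $E_{\bar f}(\psi-1)^2\le C_B\rho(s)$. Hence (6) gives $E\psi(Y_i)\le1+C_B\rho(s)$, and a bound of the same form follows for $Y_i'$. Telescoping the product yields $E|X_j(Y)-X_j(Y')|\le C\gamma_2$, with $C$ depending on $B$ and $C_0$. The two laws of $Z$ therefore differ by at most $CJ\gamma_2/\eta'$ in total variation. Take $\gamma_2$ small. ∎

Apply the lemma to testing $F$ against $(s,0)F$ with $\lceil10/\rho(s)\rceil$ observations. The resulting test has errors below $1/4$, so the same law cannot be allowed under both hypotheses. Thus, for small $s$,

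$$d^2(s)\ge c\rho(s)/\log(1/s). \tag{9}$$

**Lemma 2.** *For large $n$, there are polynomials satisfying (3), and $\sum_k|c_{z,k}|\le C^r$.*

**Proof.** Parametrize $[p_-,p_+]$ by $x_z(p)=-\cos\varphi$, $0\le\varphi\le\pi$. We have $p-p_-\le\min(p,8\tau_+\sqrt p)$ and, by (4), $p_+-p\le8\tau_+\sqrt p+16\tau_+^2$. Together with the symmetric bounds in $1-p$, this gives

$$(p-p_-)(p_+-p)\le C\tau_+^2p(1-p).$$

Equivalently, $d\varphi/d\vartheta\ge c/\tau_+$. A distance $\zeta$ in $\vartheta$ is thus a distance of at least $c\ell^{-0.96}$ in $\varphi$.

Extend the indicator in (3) to an even periodic function of $\varphi$. Convolve it with the probability kernel proportional to

$$\Big\{\frac{\sin(a\varphi/2)}{a\sin(\varphi/2)}\Big\}^{2b},\qquad a=\lfloor\ell^{0.97}\rfloor,\quad b=\lceil\ell^{0.01}\rceil .$$

This kernel has degree at most $r$. Its mass outside $|\varphi|\le c\ell^{-0.96}$ is at most $Cab(C\ell^{-0.01})^{2b}\le\Gamma^{-1}$. The convolution is a cosine polynomial, hence a polynomial in $p$, and it satisfies (3).

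Its cosine coefficients are bounded by 2. The absolute coefficients of the $k$th Chebyshev polynomial sum to at most $3^k$, which gives the last claim. ∎

Call a design on an interval *regular* if every subinterval $I'$ of length at least $h/\ell$ contains between $cn|I'|$ and $Cn|I'|$ points.

**Lemma 3.** *Fix $M'$ and a regular design on an interval $I$ of length $h$. There is a bounded, $G$-valued quadratic estimator $\pi$, depending on $F$, with the following property. If $\|g\|_I,\|g'''\|_I\le M'$ and the error law $F'$ satisfies $D(F',F)\le\zeta_n$, then for $R\ge1$,*

$$\Pr\{\|\pi-g\|_I>R\delta\}\le Ce^{-cN\rho(R\delta)}\quad\text{and}\quad \Pr\{\|\pi-g\|_I>R\delta\}\le Ce^{-cR^\kappa}.$$

**Proof.** Take a maximal $\delta$-separated set of quadratics with supremum norm at most $M'+1$. A ball of radius $R\delta$ contains at most $CR^6$ of them, and one of them, $\pi^*$, is within $C\delta$ of $g$.

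Consider two members at distance $S\ge R_0\delta$, where $R_0$ is a large constant. They differ by at least $S/2$ at $cN$ design points. Standardize these observations by the first member, and put $s=CS$.

If $s$ is below a small constant, divide the observations into groups of size $\lceil C_1/\rho(s)\rceil$, with $C_1$ large. Lemma 1 gives on each group a test with errors at most $1/4$, valid when $g$ is within $C\delta$ of either member. A majority vote has error at most $e^{-cN\rho(S)}$. For larger $s$, the two distribution functions at each design point differ somewhere by a constant. A counting test then has error $e^{-cN}$, by Hoeffding's inequality.

Let $\pi$ minimize the largest distance to a member that beats it. By (7), for $R\ge R_0$, the probability that $\pi^*$ is beaten from distance at least $R\delta$ is at most

$$\sum_jC(2^jR)^6e^{-cN\rho(2^jR\delta)}\le Ce^{-c'N\rho(R\delta)},$$

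where the sum runs over nonempty dyadic shells. Outside this event, $\|\pi-\pi^*\|_I\le R\delta$. Both bounds follow from (7) and the boundedness of $\pi-g$. ∎

Lemma 3 and (8) show that $\mathcal R_n\le Ch^4$. Now take $m=\pm c\delta\chi((t-t_0)/h)$ and $\sigma\equiv1$, with $\chi$ smooth, compactly supported and $\chi'(0)=1$. The two-point bound and (2) give the reverse inequality. Hence

$$\mathcal R_n\asymp h^4. \tag{10}$$

Let $\mathcal K$ be the space of pairs $e=(e^+,e^-)$ of $G$-valued functions on $[0,1]$ whose $j$th coordinates have third derivatives bounded by $L_j$. Give it the supremum norm. Closed bounded subsets are compact, and jets are continuous by (8). Let $Q_e$ be the law of independent $Y_i^\pm\sim\{\delta e^\pm(i/N)\}F$, $1\le i\le N$.

**Lemma 4.** *Given a bounded continuous $\Phi$ on $\mathcal K$ and $C_0,\eta>0$, there is $\gamma>0$ such that the following holds for large $n$. If a signed measure $\mu$ on $\{\|e\|\le1/\delta\}$ satisfies*

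$$\int(1+\|e\|)\,d|\mu|\le C_0,\qquad \Big\|\int Q_e\,d\mu\Big\|_{TV}\le\gamma,$$

*then $|\int\Phi\,d\mu|\le\eta$.*

**Proof.** Otherwise there are counterexamples $\mu_n$, along a subsequence, whose mixtures tend to zero in total variation. By tightness, we may assume that $\mu_n\to\mu$ weakly with $\mu\ne0$. We show that $\mu=0$. Put $V_n(e)=N\rho(\delta\|e\|)$.

*Step 1: a damping statistic.* Fix a large $R$. Apply Lemma 3 to the even-indexed observations on each side. Let $U$ indicate that both estimates have norm at most $2R\delta$, and put $w_n(e)=E_eU$. Then

$$w_n(e)\ge1/2\ \text{ if }\|e\|\le R,\qquad w_n(e)\le Ce^{-cV_n(e)}.$$

By (7), the $w_n$ are equicontinuous. Pass to a subsequence on which they converge locally uniformly to some $w$.

*Step 2: separating statistics.* For rational $u^0,u^1\in G$, let $f^0,f^1$ be the densities of $(\delta u^0)F$ and $(\delta u^1)F$. Define, with $0/0=0$,

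$$\phi=\frac{\sqrt{f^1}-\sqrt{f^0}}{\sqrt{f^1}+\sqrt{f^0}},\qquad \varphi_n(u)=N\big\{((\delta u)F)\phi-((\delta u^0)F)\phi\big\}.$$

By (6) and (7), both $|\varphi_n(u)|$ and $N((\delta u)F)\phi^2$ are at most $C\{1+N\rho(\delta|u|)\}$. The $\varphi_n$ are equicontinuous, uniformly for bounded $u,u^0,u^1$. Also,

$$\varphi_n(u^1)-\varphi_n(u^0)=NH^2(f^0,f^1).$$

A diagonal argument therefore gives countably many continuous limits $\varphi$ that separate the points of $G$. The functions $v(e)=\int_I\varphi(e^\pm(x))\,dx$, with $I$ a rational interval, then separate the points of $\mathcal K$.

*Step 3: moments.* Take any $v_1,\dots,v_k$ among these functions, allowing repetitions. Assign to $v_l$ the indices $i\equiv2l-1\pmod{2k}$ with $i/N$ in its interval. Let $U_l$ be $2k$ times the sum of $\phi(Y_i^\pm)-\int\phi f^0$ over these indices.

The variables $U,U_1,\dots,U_k$ are independent, and $E_eU_l\to v_l(e)$ locally uniformly. Furthermore,

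$$E_e(UU_1\cdots U_k)^2\le Ce^{-cV_n(e)}\{1+V_n(e)\}^{2k}\le C.$$

Truncating this statistic and using the total variation assumption gives $\int E_e(UU_1\cdots U_k)\,d\mu_n\to0$. Hence $\int wv_1\cdots v_k\,d\mu=0$.

For every finite vector $v$ of these functions, the bounds above give $w\le Ce^{-c|v|}$. The image of $w\mu$ under $v$ thus has an exponential moment, and all its moments vanish. Its Fourier transform is analytic, so this image is zero.

Countably many separating continuous functions generate the Borel sets of $\mathcal K$. Therefore $w\mu=0$, and $\mu$ vanishes on $\{\|e\|\le R\}$. Since $R$ is arbitrary, $\mu=0$. ∎

Let $\mathcal H_{A,R}$ be the set of $e:[-A,A]\to G$ with $\|e_j'''\|_\infty\le L_j$ and jet at zero bounded by $R$. The next lemma shows that distant observations are not needed. It is essential that $A$ does not depend on $R$.

**Lemma 5.** *For each $\eta>0$ there is an integer $A$ such that the following holds for every $R$ and all large $n$. Under any finitely supported prior on $\mathcal H_{A,R}$, the quadratic Bayes risk for estimating $\theta=e_1'(0)$ from independent $Y_i\sim\{\delta e(i/N)\}F$, $|i|\le AN$, is at most $h^{-4}\mathcal R_n+\eta$.*

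**Proof.** In this proof, constants $C$ do not depend on $A$ or $R$, while $o(1)$ terms may.

*Step 1: choosing where to cut.* Let $\mathcal Y_a=(Y_i)_{|i|\le aN}$ and $\theta_a=E(\theta\mid\mathcal Y_a)$. Lemma 3 and (8) give a $\mathcal Y_1$-measurable $\tilde\theta$ with $E(\theta-\tilde\theta)^4\le C$. Hence $E(\theta-\theta_a)^4\le C$ for $a\ge1$. By orthogonality of martingale increments, some integer $1\le a<A$ satisfies

$$E(\theta_{a+1}-\theta_a)^2\le C/A. \tag{11}$$

Let $S$ collect the jets of $e$ at $\pm a$. For a small $\gamma$, round $S$ at random to a point $\hat S$ of the lattice with mesh $\gamma$:

$$\Pr(\hat S=k\mid e,\mathcal Y_A)=\Phi(S-k),\qquad \Phi(x)=\prod_l(1-|x_l|/\gamma)_+ .$$

*Step 2: with $\hat S$ revealed, the full sample can be imitated.* Let $q^\pm$ and $\hat q^\pm$ be the quadratics whose jets at $\pm a$ are given by $S$ and $\hat S$. Define $\bar e=e$ on $[-a,a]$, and for $\pm x\ge a$ put

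$$\bar e(x)=\hat q^\pm(x)+\chi(|x|-a)\{q^\pm(x)-\hat q^\pm(x)\}.$$

Here $\chi$ is smooth, equals one near zero, and vanishes on $[1,\infty)$. Outside $[-a,a]$ we have $|\bar e'''|\le C\gamma$. Therefore $\bar g(t)=\delta\bar e((t-t_0)/h)$ belongs to $\Theta_n$ for small $\gamma$ and large $n$, and $\bar g_1'(t_0)=h^2\theta$.

Draw $n$ design points from $f_T$ and order them so that $T_{(0)}\le t_0<T_{(1)}$. By Chernoff's bound, with high probability,

$$(T_{(i)}-t_0)/h=i/N+o(1)\quad\text{uniformly for }|i|\le(A+3)N. \tag{12}$$

Attach the response $Y_i$ to $T_{(i)}$ when $|i|\le aN$. Generate all other responses from $F$ and the known curves $\delta\hat q^\pm((t-t_0)/h)$. Given $(e,\hat S)$, this sample is within total variation $C\gamma^{\kappa/2}+o(1)$ of a genuine sample from $\bar g$, by (7) and (12).

Apply a nearly minimax estimator for known $F$, divide by $h^2$, and project onto $[\tilde\theta-b,\tilde\theta+b]$. The resulting Bayes risk is at most

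$$h^{-4}\mathcal R_n+Cb^2\gamma^{\kappa/2}+C/b^2+o(1).$$

Choose $b$ and then $\gamma$, both depending only on $\eta$. The Bayes risk given $(\mathcal Y_a,\hat S)$ is then at most $h^{-4}\mathcal R_n+\eta/2$.

*Step 3: revealing $\hat S$ helps very little.* The Bayes risk given only $\mathcal Y_a$ exceeds the preceding one by $E\xi^2$, where $\xi=E(\theta-\theta_a\mid\mathcal Y_a,\hat S)$. Since $E\xi^4\le C$, it suffices to make $E|\xi|$ small.

Lemma 3 on $\pm[a-1,a]$ gives a $\mathcal Y_a$-measurable lattice point $\tilde S$ with $E|S-\tilde S|^2\le C$. We may take $\tilde S$ bounded in terms of $A$ and $R$. Then

$$E|\xi|=\sum_kE\big|E\{(\theta-\theta_a)\Phi(S-\tilde S-k)\mid\mathcal Y_a\}\big|. \tag{13}$$

By the Cauchy–Schwarz inequality, the terms with $|k|>R_1$ sum to at most $C/R_1$. Fix $R_1$ large. The number of remaining terms does not depend on $A$ or $R$.

Let $\tilde q^\pm$ be the quadratics with jets $\tilde S$, and put $e_*^\pm(x)=(e-\tilde q^\pm)(\pm(a+x))$ for $x\in[0,1]$. Multiply the posterior of $e$ given $\mathcal Y_a$ by $\theta-\theta_a$, and let $\mu$ be its image under $e\mapsto e_*$. Then

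$$E\int(1+\|e_*\|)\,d|\mu|\le C.$$

Standardize the observations with $aN<|i|\le(a+1)N$ by $\delta\tilde q^\pm$. Given $e$ and $\mathcal Y_a$, their law is within $o(1)$ of $Q_{e_*}$. Bayes' formula and (11) give

$$E\Big\|\int Q_{e_*}d\mu\Big\|_{TV}\le E|\theta_{a+1}-\theta_a|+o(1)\le CA^{-1/2}+o(1).$$

Each remaining conditional expectation in (13) is the $\mu$-integral of a fixed bounded continuous function. By Markov's inequality and Lemma 4, it is arbitrarily small in probability when $A$ is large. It is bounded in $L^2$, so it is also small in mean. The required $A$ depends only on $\eta$. Finally, observing $\mathcal Y_A$ instead of $\mathcal Y_a$ can only lower the Bayes risk. ∎

**Proof of Theorem 1.** Define $h_1$ by $nh_1d^2(h_1^3)=\ell$, and put $\delta_1=h_1^3$ and $\tau=d(\delta_1)$. By (7), $\ell\le C\max\{1,(h_1/h)^7\}$. By (9), $\ell\ge c(h_1/h)/\ell$. Hence

$$c\ell^{1/7}h\le h_1\le C\ell^2h,\qquad \tau\le C\ell^{3/7}(nh)^{-1/2}. \tag{14}$$

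*Step 1: the pilot.* By (5), with high probability the true errors in every run of length $k$ have an empirical law within $3\sqrt{\ell/k}$ of $F$. The true $g$ then satisfies the requirement that defines $\tilde g$. This requirement depends only on the ranks of the residuals, which are almost surely constant near $g$. Hence $\tilde g$ exists.

Put $u(t)=\tilde g(t)^{-1}g(t)$; its third derivative is bounded. A residual is at most $y$ exactly when $\varepsilon_i\le u(T_i)^{-1}y$. Bound this threshold by its minimum and maximum on an interval $I\subset W'$ that contains $k$ of the design points. For $t\in I$ this gives

$$D(\tilde F,u(t)F)\le Cd(\operatorname{diam}u(I))+9\sqrt{\ell/k}.$$

Let $S=\max\{\delta_1,\operatorname{diam}u(W')\}$. By (8), $|u'|\le CS/h_1$. Take $|I|=\gamma h_1$ for a small constant $\gamma$. With high probability, for all $t\in W'$,

$$D(\tilde F,u(t)F)\le C\gamma^{\kappa/2}d(S)+C\tau/\sqrt\gamma.$$

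Apply this at two points that nearly realize the diameter. For small $\gamma$, (7) gives $d(S)\le C\tau$ and then $S\le C\delta_1$. Thus

$$\operatorname{diam}u(W')\le C\delta_1,\qquad |u'|\le Ch_1^2,\qquad D(\tilde F,u(t)F)\le C\tau. \tag{15}$$

It follows that $cd(s)-C\tau\le D(\tilde F,(s,0)\tilde F)\le Cd(s)+C\tau$. By (7), $\hat h\asymp h_1$ and $\hat\tau\asymp\tau$. The asserted bound on $\zeta$ follows from (14), because $0.95-3/7>0.52$.

*Step 2: concentration.* Condition on the odd-indexed observations and on cell memberships. With high probability every cell contains at least $rn_0$ even-indexed points, and $n^{1/8}\le n_1\le n$.

The residuals in cell $j$ are independent with a common law $F_j$, which is a mixture of the laws $u(t)F$ over the cell. Let $u^j$ be the value of $u$ at the centre of the cell. By (15) and (7),

$$D(F_j,u^jF)\le Cd(\delta_1/\Gamma)=o(\zeta).$$

If $|y'-y|\le s\langle y\rangle$ with $s$ small, then $y'=vy$ for some $v\in G$ with $|v|\le Cs$. Hence

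$$|\vartheta(u^jF(y'))-\vartheta(u^jF(y))|\le Cd(s). \tag{16}$$

Since $d(\Delta)\le C\tau\log\ell=o(\tau_+)$, every pair $(y',z)$ used in computing $\hat z$ satisfies $|\vartheta(F_j(y'))-z|\le3\tau_+/2$ for all $j$.

Consider any $y'$ for which all $F_j(y')$ lie in $[p_-,p_+]$. Every $p$ in this interval satisfies $p_+-p_-\ge c\tau_+\{\sqrt{p(1-p)}+\tau_+\}$. Also, $n_0\tau_+^2\ge\Gamma^{-2}$. By (4) and (5), for each fixed $k\ge2$,

$$\|x_z(\hat F_{j,l}(y'))\|_{L^k}\le C_k\Gamma^2.$$

The groups are independent. The contribution of cell $j$ therefore has mean $S_z(F_j(y'))$, and by Lemma 2 its $L^k$ norm is at most $(C_k\Gamma^2)^r=n^{o(1)}$. The Marcinkiewicz–Zygmund inequality gives

$$\Big\|\hat S_z(y')-\frac1{n_1}\sum_jS_z(F_j(y'))\Big\|_{L^k}\le n^{-1/16+o(1)}.$$

Partition the line into $O(n^{10})$ intervals, each of mass at most $n^{-9}$ under every $F_j$. With high probability no interval contains two residuals. Each value $\hat S_z(y')$ then equals its value at an endpoint of the interval containing $y'$. Moving to that endpoint changes $S_z(F_j(y'))$ by at most $n^{-7}$.

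There are at most $n$ values of $z$. Taking $k$ large and using a union bound, we obtain with high probability, for all pairs used,

$$\Big|\hat S_z(y')-\frac1{n_1}\sum_jS_z(F_j(y'))\Big|\le\Gamma^{-1}. \tag{17}$$

*Step 3: averaging the quantiles.* Let $\bar u\in G$ be the pointwise average of the affine maps $u^j$. Fix $y$, and put $z_0=\vartheta(\bar uF(y))$ and $y_j=u^j\bar u^{-1}y$. Then

$$\frac1{n_1}\sum_jy_j=y,\qquad \vartheta(u^jF(y_j))=z_0,\qquad |y_j-y|\le C\delta_1\langle y\rangle\le\Delta\langle y\rangle/2 .$$

Put $\gamma=\Gamma^{-1/2}$, so that $d(\gamma\Delta)=o(\zeta)$. By (16) and monotonicity, $\vartheta(F_j(y'))\ge z_0-\zeta$ whenever $y'\ge y_j-\gamma\Delta\langle y\rangle$. Write $y'=y+x\Delta\langle y\rangle$. The corresponding sets of $x\in[-1,1]$ have average length exactly $1+\gamma$.

Consider a grid value $z$ with $|z-\vartheta(\tilde F(y))|\le\tau_+$. If $z\le z_0-2\zeta$, then (3) and (17) give

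$$\hat I(y,z)\ge(1-\Gamma^{-1})(1+\gamma)-2\Gamma^{-1}>1.$$

If $z\ge z_0+2\zeta$, the symmetric argument gives $\hat I(y,z)\le1-\gamma+4\Gamma^{-1}<1$.

By (15), $|z_0-\vartheta(\tilde F(y))|\le C\tau$, so all grid values within $3\zeta$ of $z_0$ are examined. Hence $|\hat z(y)-z_0|\le3\zeta$ for every $y$. It follows that $\hat F$ exists and $D(\hat F,\bar uF)\le7\zeta$.

Finally, $|\bar u_1|\le3M$ and $|\bar u_2|\le C/\ell$. In (S3), the residuals have bounded variance and mean $\bar u_1+O(\delta_1)$. Chebyshev's inequality within groups and Hoeffding's inequality across groups give, with high probability,

$$|\hat c-\bar u_1|\le C\delta_1+C\sqrt{\ell^3/n}=o(\hat h^2/\Gamma).$$

The last step uses $\kappa>1$. Thus $a=\bar u$ shows that $F\in\hat{\mathcal F}$. ∎

**Proof of Theorem 2.** The ratio is at least one by definition, and the rate is (10).

Work on the high-probability event of the preceding proof, together with the event $n_W=(1+o(1))nf_T(t_0)|W|$. The complement contributes $O(n^{-5})=o(h^4)$ to the risk. Given $n_W$ and the data outside $W$, the true law of the data in $W$ belongs to the model of Section 2.2. It suffices to exhibit some estimator, possibly depending on $F$ and $f_T$, whose maximal risk in that model is at most $\mathcal R_n+C\eta h^4$, for arbitrary $\eta>0$.

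*Step 1: reducing the model.* Let $F'\in\hat{\mathcal F}$, with associated map $a$. Put $b=a^{-1}\bar u$ and $F''=b^{-1}F'$. Then $D(F'',F)\le14\zeta\le\zeta_n$, $b_1$ is bounded, and $b_2=o(1)$.

In (S3), $|b_1|\le C\hat h^2/\Gamma=o(h^2)$. In (S2), $F''$ is symmetric about $c_0=(b^{-1})_1$. Reflection about $c_0$ gives $d(2|c_0|)\le28\zeta<d(\delta_1)$, so again $b_1=o(h^2)$.

The observations therefore follow (1) with error law $F''$ and function $\bar g=gb=(m+b_1\sigma,\ \log\sigma+b_2)$. In all three settings $\bar g$ is bounded and, uniformly over the model,

$$\|\bar g_j'''\|_\infty\le L_j/\lambda_n,\qquad \sup_W|\bar g_2|=o(1),\qquad \bar g_1'(t_0)=m'(t_0)+o(h^2),$$

where $\lambda_n=1-1/\ell$.

*Step 2: localizing.* Choose $A$ from Lemma 5. With high probability, (12) holds and the design on $I=t_0+h[A+1,A+2]$ is regular. Condition on such a design; for other designs, output zero.

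Compute $\pi$ from the observations in $I$ by Lemma 3. It is independent of the responses $Y_{(i)}$ at $T_{(i)}$, $|i|\le AN$. Put

$$e(x)=\lambda_n\delta^{-1}(\bar g-\pi)(t_0+hx),$$

and let $X$ be the norm of its jet at zero. By Lemma 3, (8) and Taylor's formula, $EX^4\le C_A$. Choose $R$ so that $E[X^2;X>R]\le\eta$.

On $\{X\le R\}$, the restriction of $e$ to $[-A,A]$ belongs to $\mathcal H_{A,R}$. The residuals $\pi(T_{(i)})^{-1}Y_{(i)}$ are then independent with laws $u^iF''$, where

$$u^i=\delta\{e(i/N)+o(1)\}\quad\text{uniformly for }|i|\le AN.$$

*Step 3: a robust minimax rule.* Choose $s=C_{A,R}\delta\ge\delta$ to bound $\delta\|e\|_\infty$ on $\mathcal H_{A,R}$. Use squared loss on a fine finite grid of actions in $[-R,R]$. This fixes $C_0$, and hence $\gamma_1$, in Lemma 1.

Take a finite net of $\mathcal H_{A,R}$ in the $C^1$ norm, with radius below $\min(\gamma_1/2,\eta/R)$. By Lemma 5, every prior on this net has Bayes risk at most $h^{-4}\mathcal R_n+2\eta$. Moreover, $\zeta_n=o(\sqrt{\rho(s)/\log(1/s)})$. Lemma 1 therefore gives a rule $\hat\theta\in[-R,R]$ with

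$$E[\{\hat\theta-e_1'(0)\}^2\mid\pi]\le h^{-4}\mathcal R_n+C\eta\quad\text{on }\{X\le R\}.$$

On $\{X>R\}$, its squared error is at most $4X^2$. Hence $\pi_1'(t_0)+h^2\hat\theta/\lambda_n$ has risk at most $\mathcal R_n+C\eta h^4$ throughout the model. The constant $C$ does not depend on $\eta$, and the theorem follows from (10). ∎

**Proof of Proposition 1.** In (C4) we may omit the requirement $\int\psi_u^2\bar f=1$, because normalizing at most doubles the $L^2$ error of $\psi_u\sqrt{\bar f}$. Write $f_u$ for the density of $uF$.

(a) Differentiability in quadratic mean [17] gives $\sqrt{f_u}=(1+u^\top\dot l/2)\sqrt f+o(|u|)$ in $L^2$, where $\dot l$ is the score. Thus $H(u)\le C|u|$. At any point where $f>0$,

$$uF(y)-F(y)=-f(y)(u_1+u_2y)+o(|u|).$$

Using two such points gives $D(u)\ge c|u|$, which proves (C3). For (C4), take $\bar f=f$ and $\psi_u=1+u^\top S/2$, where $S$ is a step function close to $\dot l$ in $L^2(F)$.

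(b) Marginals of log-concave functions are log-concave [18]. Hence $s\mapsto-\log\{1-H^2((s,0))/2\}$ is convex, even and zero at the origin. This gives (C3) for $H$.

For $D$, consider an increment $\vartheta(F(x+s))-\vartheta(F(x))$. After reflection if necessary, $F(x)\le1/2$, and so $F(x+Rs)\le3/4$ when $Rs$ is small. The hazard rate is nondecreasing, so for integer $R$,

$$F(x+Rs)-F(x)\ge(R/4)\{F(x+s)-F(x)\}.$$

On this range, $\vartheta(p+x)-\vartheta(p)\asymp x/\sqrt{p+x}$. Thus $d(Rs)\ge c\sqrt R\,d(s)$.

For (C4), (7) shows that it suffices to treat a grid of $J=J(\eta)$ shifts in $[-s,s]$. Let $f_1,\dots,f_J$ be their densities and $\bar f$ their average. The functions $\phi_{jl}=(\sqrt{f_l}-\sqrt{f_j})/(\sqrt{f_l}+\sqrt{f_j})$ extend to monotone functions on $\mathbb R$, and $F\phi_{jl}^2\le C\rho(s)$ by (6). For any such $\phi$, integration by parts gives

$$\int\sqrt{F(1-F)}\,|d\phi|\le\int_0^1\frac{|\phi(F^{-1}(p))|}{\sqrt{p(1-p)}}\,dp\le C\sqrt{\rho(s)\log(1/s)}.$$

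The last step uses $|\phi|\le1$ within $\rho(s)$ of the endpoints and the Cauchy–Schwarz inequality elsewhere. Finally,

$$\psi_j=\sqrt{f_j/\bar f}=\sqrt J\,\Big\{1+\sum_{l\ne j}\Big(\frac{1+\phi_{jl}}{1-\phi_{jl}}\Big)^2\Big\}^{-1/2}$$

is a Lipschitz function of $(\phi_{jl})_l\in[-1,1]^{J-1}$. This proves (C4).

(c) At distance $x\ge R|u|$ from the endpoints, with $R$ large, $|\sqrt{f_u}-\sqrt f|\le C|u|x^{(\kappa-3)/2}$. This region contributes at most $CR^{\kappa-2}|u|^\kappa$ to $H^2(u)$. The remaining region has mass $O(|u|^\kappa)$. At least one endpoint moves by $c|u|$, so $D^2(u)\ge c|u|^\kappa$. This proves (C3).

For (C4), take a fixed finite grid in the unit ball of $G$, multiply it by $s$, and define $f_j$ and $\bar f$ as in (b). Put $\psi_j=1$ at distance more than $Rs$ from the endpoints. This costs at most $CR^{\kappa-2}s^\kappa$.

Within distance $Rs$ of an endpoint, rescale the argument by $s$. The functions $s^{(1-\kappa)/2}\sqrt{f_j}$ converge in $L^2$ to fixed limits. Approximate the limit of $\sqrt{f_j/\bar f}$ by a bounded nonnegative step function, and use it as $\psi_j$. Its variation is bounded and is located where $F(1-F)\le C_R\rho(s)$. Taking $R$ large proves (C4). ∎

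**Proof of Proposition 2.** Choose a bounded $\Psi$ with $F\Psi=0$ and $F\Psi^2\le V+\eta$, such that $F(\Psi\dot l)$ is the first unit vector. Then $(uF)\Psi=u_1+o(|u|)$.

Take $b\asymp n^{-1/7}$, and compute $\pi$ by Lemma 3 just outside the kernel window. With $x_i=(T_i-t_0)/b$, consider

$$\pi_1'(t_0)+\frac1{nb^2\mu_2f_T(t_0)}\sum_ix_iK(x_i)\Psi(\pi(T_i)^{-1}Y_i).$$

Truncate the second term at $Rh^2$, with $R$ large. As in the proof of Theorem 2, the event $X>R$ contributes an arbitrarily small multiple of $h^4$.

On its complement, condition on $\pi$ and on a design satisfying (12). Since $xK(x)$ is odd, Taylor's formula bounds the bias by $L_1\mu_4b^2/(6\mu_2)+o(b^2)$. The variance is at most $(1+o(1))\nu_2(V+\eta)/\{\mu_2^2f_T(t_0)nb^3\}$. This proves the first claim.

In the notation of [1], $J_\omega(q)$ is the variance of $\sum_k\omega_k(\tau_k-1\{\varepsilon\le c_k\})/f(c_k)$, where $c_k=F^{-1}(\tau_k)$, $\sum_k\omega_k=1$ and $\sum_k\omega_kc_k=0$. The covariance of this step function with $\dot l$ is the first unit vector. Projection onto the scores gives $J_\omega(q)\ge V$, with equality only if the step function is the efficient influence function. ∎

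## 5. Conclusions

Under (C1)–(C4), in each of (S1)–(S3), not knowing the error law has no first-order cost for estimating $m'(t_0)$. One estimator attains the known-law minimax mean squared error, including its constant, for regular and irregular errors alike.

The result has limits. It requires known smoothness bounds and a smoother scale function than is stated in [1]. It concerns maximal risk, and gives neither a limit distribution nor a closed form for the minimax constant. With variable scale, we do not cover one-sided laws such as the exponential, or endpoint jumps without symmetry. The guarantees are purely asymptotic, and finding a practical estimator with the same risk remains open.

## References

1. Zhou, X.; Gao, X.; Zhang, Y.; Yin, X.; Shen, Y. Efficient estimation for the derivative of nonparametric function by optimally combining quantile information. *Symmetry* **2021**, *13*, 2387.
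2. Zou, H.; Yuan, M. Composite quantile regression and the oracle model selection theory. *Ann. Stat.* **2008**, *36*, 1108–1126.
3. Kai, B.; Li, R.; Zou, H. Local composite quantile regression smoothing: An efficient and safe alternative to local polynomial regression. *J. R. Stat. Soc. B* **2010**, *72*, 49–69.
4. Sun, J.; Gai, Y.; Lin, L. Weighted local linear composite quantile estimation for the case of general error distributions. *J. Stat. Plan. Inference* **2013**, *143*, 1049–1063.
5. Zhao, Z.; Xiao, Z. Efficient regressions via optimally combining quantile information. *Econom. Theory* **2014**, *30*, 1272–1314.
6. Jin, S.; Su, L.; Xiao, Z. Adaptive nonparametric regression with conditional heteroskedasticity. *Econom. Theory* **2015**, *31*, 1153–1191.
7. Young, E.H.; Shah, R.D.; Samworth, R.J. Outrigger local polynomial regression. arXiv:2603.11282, 2026.
8. Hall, P.; Van Keilegom, I. Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **2009**, *15*, 614–633.
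9. Meister, A.; Reiß, M. Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Relat. Fields* **2013**, *155*, 201–229.
10. Jirak, M.; Meister, A.; Reiß, M. Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Stat.* **2014**, *42*, 1970–2002.
11. Compton, S.; Valiant, G. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
12. Compton, S.; Schramm, T. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
13. Wang, Q.; Gao, C. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
14. Davies, P.L.; Kovac, A. Local extremes, runs, strings and multiresolution. *Ann. Stat.* **2001**, *29*, 1–65.
15. Lepski, O.; Nemirovski, A.; Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **1999**, *113*, 221–253.
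16. Birgé, L. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Stat.* **2006**, *42*, 273–325.
17. Le Cam, L.; Yang, G.L. *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed.; Springer: New York, 2000.
18. Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **1973**, *34*, 335–343.
19. Lugosi, G.; Mendelson, S. Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* **2019**, *19*, 1145–1190.
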